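# How Many Discretizations Must a Multi-Index Monte Carlo Method Couple?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this article we study the cost of posterior expectations for models that are discretized in $d$ directions. The multi-index Markov chain Monte Carlo method of Jasra, Kamatani, Law and Zhou evaluates up to $2^d$ discretizations on each random input, whereas a multilevel method evaluates two. We ask what can be achieved with at most $k$. We consider measurable models, accessed by pointwise evaluation, whose likelihoods are bounded above and below and which have the usual product rates: $w_i$ for the bias, $\beta_i\le 2w_i$ for the variance and $\gamma_i$ for the cost. For this class we determine, up to constants, the least worst-case cost of a mean square error $\varepsilon^2$ over all adaptive randomized algorithms. Its order depends on $k$ only through $\lfloor\log_2k\rfloor$. If $\beta_i>\gamma_i$ for all $i$, the cost $\mathcal O(\varepsilon^{-2})$ is attainable if and only if
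$$k\ge 2^{\lfloor\Gamma\rfloor+1},\qquad \Gamma=\sum_{i=1}^d\gamma_i/\beta_i .$$
Thus the number $2^d$ cannot be lowered even by one when $\Gamma\ge d-1$, and it can be at least halved otherwise. When the variance rates hold uniformly in the input and the proposal has a spectral gap, a Markov chain method attains the optimal cost, up to logarithmic factors in some borderline cases.

**Key words:** Multi-Index Monte Carlo, Markov chain Monte Carlo, Coupling, Lower bounds.

## 1 Introduction

Bayesian inference for a differential equation with random inputs often requires discretization in several directions, such as space and time. Expectations under the discretized posterior must then be estimated by simulation. Efficient methods exploit the fact that different discretizations give similar answers when they are driven by the same input.

Multilevel Monte Carlo (MLMC) [6, 10] does this for pairs of discretizations. Versions for posteriors include [4, 12]. Multi-index Monte Carlo (MIMC) [9] is based on the sparse combination technique [8]. It replaces the differences of MLMC by mixed differences, each involving up to $2^d$ discretizations, and so reaches the canonical cost $\mathcal O(\varepsilon^{-2})$ under much weaker conditions on the rates.

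Jasra, Kamatani, Law and Zhou [11] adapted MIMC to Markov chain Monte Carlo (MIMCMC). They assume a coupling of $2^d$ priors and run a chain on an approximate coupling of the $2^d$ posteriors. Their cost bound is for a simplified estimator. The construction was carried over to sequential Monte Carlo in [14], and canonical cost was proved for ratio estimators in [13, 16]. All these methods couple $2^d$ discretizations. The alternative of [7], which applies MLMC to sparse combinations, couples a number that grows with the level. In inference the joint sampler is the delicate part of the method, so it is natural to ask whether such large couplings are needed.

In this article we answer this question for the standard class of models with bounded likelihoods and product rates. Following Schaden and Ullmann [18], we call the largest number of discretizations evaluated on one input the *coupling number*. They impose this constraint on linear unbiased estimators for a hierarchy with one index, and derive upper bounds on the cost through Richardson extrapolation. Lower bounds for multilevel algorithms, under a different cost model, appear in [3]. We know of no earlier lower bound in terms of the coupling number for a multi-index hierarchy.

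We find the optimal worst-case order of cost for every coupling number $k$. MLMC and MIMC correspond to two steps of a staircase whose steps are at the powers of two. For example, suppose that all directions have the same rates $w,\beta,\gamma$, that $2\le k<2^d$, and that $\gamma>\beta\lfloor\log_2k\rfloor/d$. The optimal cost is then of exact order
$$\varepsilon^{-2-(\gamma-\beta\lfloor\log_2k\rfloor/d)/w}.$$
The upper bound comes from cutting each mixed difference into lower-dimensional faces. The lower bound rests on the fact that, on fewer than $2^{r+1}$ vertices of a cube, every function agrees with a polynomial of degree at most $r$. This allows a signal at a fine index to be hidden in the noise of coarser ones. We also show that the obstruction survives when the cap is removed. In the worst case, any method of canonical cost must use large couplings on a number of inputs of order $\varepsilon^{-2}$.

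Section 2 fixes the models and the algorithms. Section 3 states the main result and gives the methods that attain it. Section 4 proves the lower bounds. Section 5 evaluates the result for the rates of the example in [11]. Two technical proofs are in the appendix.

## 2 Modelling Context

Let $Q$ be a non-atomic probability measure on a standard Borel space $\mathsf U$. A point $u\in\mathsf U$ is an *input*, for instance the Gaussian noise that drives the example of [11]. A *model* gives, for each $\alpha\in\mathbb N_0^d$, a measurable likelihood $g_\alpha(u)$ and quantity of interest $\varphi_\alpha(u)$. With $f_\alpha=g_\alpha\varphi_\alpha$, the discretized posterior expectation is
$$\pi_\alpha(\varphi_\alpha)=Q(f_\alpha)/Q(g_\alpha).$$

### 2.1 MIMC Methods

Let $e_i$ be the canonical vectors. Set $\Delta_ih_\alpha=h_\alpha-h_{\alpha-e_i}$ if $\alpha_i>0$, and $\Delta_ih_\alpha=h_\alpha$ otherwise. For $T\subseteq\{1,\dots,d\}$ write $\Delta_T=\prod_{i\in T}\Delta_i$ and $e_T=\sum_{i\in T}e_i$. Put $\Delta=\Delta_1\cdots\Delta_d$ and $\operatorname{supp}\alpha=\{i:\alpha_i>0\}$. Inequalities between indices are componentwise.

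Fix $A\ge2$ and $w,\beta,\gamma\in(0,\infty)^d$ with $\beta_i\le2w_i$, as in [9]. Define
$$B_\alpha=2^{-w\cdot\alpha},\qquad \sigma_\alpha=2^{-\beta\cdot\alpha/2},\qquad C_\alpha=2^{\gamma\cdot\alpha}.$$

**Assumption 2.1 (The class $\mathcal M_p$).** For $p\in[2,\infty]$, a model belongs to $\mathcal M_p$ if, for every $\alpha$ and for $h\in\{f,g\}$:

- **(A1)** $A^{-1}\le g_\alpha\le A$.
- **(A2)** $\|\Delta h_\alpha\|_{L^p(Q)}\le A\sigma_\alpha$.
- **(A3)** $|Q(\Delta h_\alpha)|\le AB_\alpha$.

The rates are placed on the unnormalized integrands, as in [13, 16]. The series $Z_h=\sum_\alpha Q(\Delta h_\alpha)$ converge absolutely, and $Z_g\ge A^{-1}$. Our objective is
$$\pi(\varphi)=Z_f/Z_g=\lim_{\min_i\alpha_i\to\infty}\pi_\alpha(\varphi_\alpha).$$

Constants in $\lesssim$ and $\asymp$ may depend on $d,A,w,\beta,\gamma$ and on the coupling number $k$. Summing $\Delta h_\mu$ over the $\mu\le\alpha$ that agree with $\alpha$ on $T$ gives $\Delta_Th_\alpha$. Hence
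$$\|\Delta_Th_\alpha\|_{L^p(Q)}\lesssim\prod_{i\in T}2^{-\beta_i\alpha_i/2},\qquad |Q(\Delta_Th_\alpha)|\lesssim\prod_{i\in T}2^{-w_i\alpha_i}.\tag{1}$$

Two sufficient conditions for canonical cost are known. Put $\Gamma=\sum_i\gamma_i/\beta_i$. MLMC along the indices $\alpha_i=\lceil l/\beta_i\rceil$ has variance $\mathcal O(2^{-l})$ and cost $\mathcal O(2^{\Gamma l})$ at level $l$, so pairs suffice if $\Gamma<1$. Couplings of $2^d$ discretizations suffice if $\beta_i>\gamma_i$ for all $i$ [9, 13].

### 2.2 Algorithms

An *algorithm* makes a sequence of queries $(u,\alpha)$. Each returns $(g_\alpha(u),\varphi_\alpha(u))$ and costs $C_\alpha$. The queries, the decision to stop and the output are arbitrary measurable functions of a random seed and the earlier answers. Answers are stored, so no query is repeated. The algorithm knows $Q$ and the rates.

It has *coupling number at most $k$* if, almost surely, no input is queried at more than $k$ indices. It has *accuracy $\varepsilon$* if its mean square error is at most $\varepsilon^2$ on every model of the class. Let $\mathrm{Cost}_k(\varepsilon)$ be the infimum, over algorithms with these two properties, of the supremum over $\mathcal M_p$ of the expected cost.

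## 3 Approach

Fix $k\in\mathbb N$ and let $r=\min\{d,\lfloor\log_2k\rfloor\}$. For non-empty $T\subseteq\{1,\dots,d\}$ define
$$\eta_T=\frac{\sum_{i\in T}\gamma_i/\beta_i-\min\{r,|T|\}}{\sum_{i\in T}w_i/\beta_i},\qquad \eta=\max\{0,\max_T\eta_T\}.$$
Let $q$ be the greatest length of a chain $T_1\subsetneq\dots\subsetneq T_q$ of non-empty sets with $\eta_{T_j}=\eta$ for all $j$. Thus $q=0$ exactly when every $\eta_T$ is negative.

**Proposition 3.1 (Main result).** *For every $k\in\mathbb N$ and $p\in[2,\infty]$, as $\varepsilon\to0$,*
$$\mathrm{Cost}_k(\varepsilon)\asymp\begin{cases}\varepsilon^{-2}|\log\varepsilon|^{2q}&\text{if }\eta=0,\\[2pt] \varepsilon^{-2-\eta}|\log\varepsilon|^{(q-1)(2+\eta)}&\text{if }\eta>0.\end{cases}$$

We prove the upper bound for the largest class, $\mathcal M_2$, in Section 3.1, and the lower bound for the smallest, $\mathcal M_\infty$, in Section 4. For $k\ge2^d$ one has $\eta=\max\{0,\max_i(\gamma_i-\beta_i)/w_i\}$, which is the exponent of [9]. Our interest is in $k<2^d$.

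**Corollary 3.1 (Canonical cost).** *Suppose $\beta_i>\gamma_i$ for all $i$. Then $\mathrm{Cost}_k(\varepsilon)=\mathcal O(\varepsilon^{-2})$ if and only if $k\ge k^\star:=2^{\lfloor\Gamma\rfloor+1}$.*

*Proof.* The cost is canonical exactly when $\sum_{i\in T}\gamma_i/\beta_i<\min\{r,|T|\}$ for all non-empty $T$. Each summand is below one, so this is equivalent to $\Gamma<r$. Since $\Gamma<d$, that is equivalent to $k\ge k^\star$. ∎

**Remark 3.1.** The cost bound of [11] assumes $\beta_i>\gamma_i$ and $\sum_i\gamma_i/w_i\le2$. These conditions allow $\Gamma\ge d-1$, for which all $2^d$ discretizations are needed. In contrast, the elliptic rates $w_i=2$, $\beta_i=4$, $\gamma_i=1$ of [7] give $k^\star=2^{\lfloor d/4\rfloor+1}$.

### 3.1 Method and Analysis

For $x\in[0,\infty)^d$ and $\nu\in\mathbb N_0^d$ set
$$b(x)=\max_{|T|\le r}\sum_{i\in T}\beta_ix_i,\qquad V_\nu=2^{-b(\nu)}.$$
Choose $T_\nu\subseteq\operatorname{supp}\nu$ attaining the maximum in $b(\nu)$. Expanding the differences in the other directions gives
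$$\Delta h_\nu=\sum_{R\subseteq\operatorname{supp}\nu\setminus T_\nu}(-1)^{|R|}\,\Delta_{T_\nu}h_{\nu-e_R}.\tag{2}$$
The summand $R$ involves only the *face*
$$F(\nu,R)=\{\nu-e_R-e_T:T\subseteq T_\nu\},$$
which has at most $2^r\le k$ indices. By (1), its $L^p$ norm is $\lesssim V_\nu^{1/2}$. We estimate different faces with independent inputs.

To choose the indices, define
$$\rho(x)=\eta\,w\cdot x+b(x)-\gamma\cdot x,\qquad \ell(x)=(2+\eta)\,w\cdot x-\tfrac12\rho(x).$$
For a large budget $W$, let $L=\log_2W$ and
$$\mathcal I=\{\nu\in\mathbb N_0^d:\ell(\nu)\le L\},\qquad K=\sum_{\nu\in\mathcal I}\sqrt{V_\nu C_\nu},\qquad n_\nu=\frac WK\sqrt{V_\nu/C_\nu}.$$
This is the usual allocation, for which
$$\sum_{\nu\in\mathcal I}n_\nu C_\nu=W,\qquad \sum_{\nu\in\mathcal I}V_\nu/n_\nu=K^2/W.\tag{3}$$
Finally, put
$$\mathcal E(W)=\begin{cases}W^{-1/2}L^q&\text{if }\eta=0,\\ W^{-1/(2+\eta)}L^{q-1}&\text{if }\eta>0.\end{cases}$$
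Solving $\mathcal E(W)\asymp\varepsilon$ for $W$ gives the expression in Proposition 3.1. It is therefore enough to show that $\mathcal E(W)$ is the optimal order of the error for a cost of order $W$.

**Lemma 3.1 (Index set).** *The set $\mathcal I$ is finite, and for large $W$:*

- (a) $K/\sqrt W\asymp\mathcal E(W)$.
- (b) $\sum_{\nu\notin\mathcal I}B_\nu\lesssim\mathcal E(W)$.
- (c) $V_\nu C_\nu\le WB_\nu^2$ *for* $\nu\in\mathcal I$.
- (d) $J:=\sum_{\nu\in\mathcal I}\sqrt{C_\nu/W}\lesssim L^{(q-1)^+}$. *If $\beta_i<2w_i$ for all $i$, then $J\lesssim1$.*

The proof is in Appendix A.1. The estimator below takes the ratio form of [13, 19], with random sample sizes in the spirit of [16, 17].

**Proposition 3.2 (Upper bound).** *There is an algorithm with coupling number at most $k$ whose expected cost is $\lesssim W$ and whose root mean square error is $\lesssim\mathcal E(W)$, uniformly on $\mathcal M_2$.*

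*Proof.* Independently for each face $F(\nu,R)$ with $\nu\in\mathcal I$, draw a Poisson$(n_\nu)$ number of independent inputs $U^{\nu,R}_j\sim Q$, and query each of them on that face. The inputs are almost surely distinct, so the coupling number is at most $k$. By (3), the expected cost is at most $2^dW$. For $h\in\{f,g\}$ let
$$\widehat Z_h=\sum_{\nu\in\mathcal I}\sum_R\frac{(-1)^{|R|}}{n_\nu}\sum_j\Delta_{T_\nu}h_{\nu-e_R}(U_j^{\nu,R}).$$
By (2) its mean is $\sum_{\nu\in\mathcal I}Q(\Delta h_\nu)$. Its variance is
$$\sum_{\nu,R}n_\nu^{-1}Q\big((\Delta_{T_\nu}h_{\nu-e_R})^2\big)\lesssim K^2/W.$$
Lemma 3.1(a,b) now gives $\|\widehat Z_h-Z_h\|_2\lesssim\mathcal E(W)$.

Output $\widehat Z_f/\max\{\widehat Z_g,A^{-1}\}$. Since $Z_g\ge A^{-1}$, the error is at most
$$A\big(|\widehat Z_f-Z_f|+|\pi(\varphi)|\,|\widehat Z_g-Z_g|\big),$$
and $|\pi(\varphi)|\lesssim1$. ∎

### 3.2 MCMC considerations

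The same decomposition can be used with the approximate coupling of [11]. For a face $F$ let
$$G_F=\max_{\mu\in F}g_\mu,\qquad \Pi_F(\mathrm du)\propto G_F(u)\,Q(\mathrm du).$$
Let $P$ be a $Q$-reversible kernel with spectral gap $\lambda>0$. One example is $P(u,\cdot)=Q$. Another, for Gaussian $Q$, is the pCN proposal $u'=\sqrt{1-\vartheta}\,u+\sqrt\vartheta\,\zeta$ with $\zeta\sim Q$ and $\vartheta\in(0,1]$ [2]. Its gap is $1-\sqrt{1-\vartheta}$.

Independently for each $F=F(\nu,R)$ with $\nu\in\mathcal I$, run the Metropolis–Hastings chain $U_1,\dots,U_{N_\nu}$ with target $\Pi_F$, proposal $P$, start $U_1\sim Q$ and length $N_\nu=\lceil n_\nu\rceil$. Set
$$\widehat\pi^F_\mu=\frac{\sum_jf_\mu(U_j)/G_F(U_j)}{\sum_jg_\mu(U_j)/G_F(U_j)}\quad(\mu\in F),\qquad \widehat\varphi=\sum_{\nu\in\mathcal I}\sum_R(-1)^{|R|}\Delta_{T_\nu}\widehat\pi^{F(\nu,R)}_{\nu-e_R}.$$

**Proposition 3.3 (MIMCMC on faces).** *On $\mathcal M_\infty$ this algorithm has coupling number at most $k$, cost $\lesssim W(1+J^2)$ and root mean square error $\lesssim(1+J)\mathcal E(W)$. The constants also depend on $\lambda$. It attains the order in Proposition 3.1 if $q\le1$ or if $\beta_i<2w_i$ for all $i$. In the remaining cases it does so up to a power of $|\log\varepsilon|$.*

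*Proof.* By (A1) and invariance, every state and every proposal has a law that is absolutely continuous with respect to $Q$. Independent chains therefore almost surely share no input, and the coupling number is at most $k$. The cost is $\lesssim W+\sum_{\nu\in\mathcal I}C_\nu\le W(1+J^2)$.

By Lemma A.2, $|\Delta\pi_\nu(\varphi_\nu)|\lesssim B_\nu$, and the estimate for a face of $\nu$ has mean square error $\lesssim V_\nu/N_\nu$ and bias $\lesssim V_\nu^{1/2}/N_\nu$. Using (2), independence and (3),
$$\|\widehat\varphi-\pi(\varphi)\|_2\lesssim\sum_{\nu\notin\mathcal I}B_\nu+\frac K{\sqrt W}+\sum_{\nu\in\mathcal I}\frac{V_\nu^{1/2}}{n_\nu}=\sum_{\nu\notin\mathcal I}B_\nu+(1+J)\frac K{\sqrt W}.$$
Lemma 3.1 completes the proof. ∎

## 4 Lower Bounds

We construct two random models whose posterior expectations differ, and show that an algorithm cannot tell them apart. The use of random integrands goes back to Bakhvalov [1], and the final step is Le Cam's two-point argument.

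### 4.1 Hiding a fine increment

The following classical fact is the dual form of the Frankl–Pach bound on the support of a null design [5].

**Lemma 4.1.** *If $H\subseteq\{0,1\}^m$ and $|H|<2^{r+1}$, then every function $\psi:H\to\mathbb R$ is the restriction of a multilinear polynomial of degree at most $r$.*

*Proof.* The cases $m=0$ and $r=0$ are immediate. Otherwise use induction on $m$. Split $H$ into $H_0$ and $H_1$ according to the last coordinate. After replacing $x_m$ by $1-x_m$ if necessary, $|H_1|<2^r$. Interpolate $\psi$ on $H_0$ by a polynomial $p_0$ of degree at most $r$. Interpolate $\psi-p_0$ on $H_1$ by a polynomial $p_1$ of degree at most $r-1$. Both can be taken in the first $m-1$ variables, and $p_0+x_mp_1$ interpolates $\psi$ on $H$. ∎

For $T\subseteq\operatorname{supp}\nu$, let $\nu^T$ agree with $\nu$ on $T$ and vanish elsewhere. Call these indices the *corners* of $\nu$, and denote their set by $\mathrm{Cor}(\nu)$.

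Let $I\subset\mathbb N_0^d$ be finite and non-empty, let $t>0$, and put
$$m_\nu=t\sqrt{V_\nu C_\nu}\quad(\nu\in I),\qquad K_I=\sum_{\nu\in I}\sqrt{V_\nu C_\nu}.$$
Let $\Lambda=\{\mu:\mu\le\bar\nu\}$ be the smallest box containing $I$, and let $\xi$ be uniform on $[-1,1]^\Lambda$. Set
$$\chi(x)=\max\{1-x^2,0\}^2,\qquad \chi_\nu(\xi)=\prod_{\mu\in\mathrm{Cor}(\nu)}\chi(\xi_\mu).$$
The function $\chi$ is $C^1$, with $0\le\chi\le1$, $|\chi'|\le2$ and $\mathbb E\chi(\xi_\mu)=8/15$. For $s\in\{0,1\}$ define
$$Y^s_\alpha(\xi)=\sum_{\mu\in\Lambda,\ \mu\le\alpha}\sigma_\mu\xi_\mu+s\sum_{\nu\in I,\ \nu\le\alpha}m_\nu\chi_\nu(\xi).\tag{4}$$
For a finite set $S$ of indices, let $\mathcal L_S^s$ be the law of $(Y_\alpha^s)_{\alpha\in S}$, and let $C(S)=\sum_{\alpha\in S}C_\alpha$.

**Lemma 4.2 (Comparison of laws).** *There are constants $D=D(d,k,\gamma)$ and $D_I$, independent of $t$ and $S$, such that*
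$$e^{-2\delta}\mathcal L^0_S\le\mathcal L^1_S\le e^{2\delta}\mathcal L^0_S$$
*holds in each of the following cases:*

- (a) $|S|\le k$ *and* $\delta=Dt\sqrt{C(S)}\le1/2$.
- (b) $S$ *is arbitrary and* $\delta=D_It\le1/2$.

*Proof.* We first find coefficients with
$$\mathbf 1\{\nu\le\alpha\}=\sum_{\mu\in\mathrm{Cor}(\nu)}a_{\nu\mu}\mathbf 1\{\mu\le\alpha\}\qquad(\nu\in I,\ \alpha\in S).\tag{5}$$
In case (b), take $a_{\nu\mu}=\mathbf 1\{\mu=\nu\}$.

In case (a), take $a_{\nu\mu}=0$ if no $\alpha\in S$ satisfies $\alpha\ge\nu$. Otherwise consider the bits $x_i=\mathbf 1\{\alpha_i\ge\nu_i\}$ for $i\in\operatorname{supp}\nu$. As $\alpha$ ranges over $S$, they visit at most $k$ vertices of a cube. Moreover,
$$\prod_{i\in T}x_i=\mathbf 1\{\nu^T\le\alpha\}.$$
If $r<d$, then $k<2^{r+1}$, and Lemma 4.1 gives (5) using only corners $\nu^T$ with $|T|\le r$. If $r=d$, this is trivially possible. Each such corner $\mu$ satisfies $\sigma_\mu\ge V_\nu^{1/2}$. There are finitely many possible sets of vertices, so the coefficients can be bounded in terms of $d$.

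Define $\Psi(\xi)=\xi+v(\xi)$ on $\mathbb R^\Lambda$, where
$$v_\mu(\xi)=\sigma_\mu^{-1}\sum_{\nu\in I:\ \mu\in\mathrm{Cor}(\nu)}a_{\nu\mu}m_\nu\chi_\nu(\xi).$$
Equations (4) and (5) give
$$Y^1_\alpha(\xi)=Y^0_\alpha(\Psi(\xi))\qquad(\alpha\in S).\tag{6}$$

Write $\|\cdot\|_*$ for the sum of the absolute entries of a matrix. The Jacobian of $v$ satisfies
$$\|\nabla v\|_*\le2^{d+1}\sum_{\nu,\mu}|a_{\nu\mu}|\,m_\nu/\sigma_\mu.$$
In case (b), the right side is of the form $D_It$. In case (a), it is bounded by a constant times
$$t\sum_{\alpha\in S}\sum_{\nu\le\alpha}\sqrt{C_\nu}\lesssim t\sum_{\alpha\in S}\sqrt{C_\alpha}\le t\sqrt{k\,C(S)},$$
which defines $D$. In both cases $\|\nabla v\|_*\le\delta\le1/2$. Hence $v$ is a contraction, and $\Psi$ is a diffeomorphism of $\mathbb R^\Lambda$.

Every term of $v_\mu$ contains the factor $\chi(\xi_\mu)$. Thus $v_\mu=0$ when $|\xi_\mu|\ge1$, and $|v_\mu|\le(1-|\xi_\mu|)/2$ otherwise. So $\Psi$ maps the cube $[-1,1]^\Lambda$ into itself, and also maps its complement into itself. It is therefore a bijection of the cube.

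The norm $\|\cdot\|_*$ is submultiplicative and dominates the trace, so
$$|\log\det(\mathrm{Id}+\nabla v)|\le\sum_{j\ge1}\delta^j/j\le2\delta.$$
By change of variables, the law of $\Psi(\xi)$ has a density in $[e^{-2\delta},e^{2\delta}]$ with respect to the law of $\xi$. The claim follows from (6). ∎

### 4.2 Adaptive algorithms

Call an input *wide* if it is queried at more than $k$ indices.

**Proposition 4.1 (Testing bound).** *There is a constant $c\in(0,1]$, and for each $I$ a constant $c_I>0$, with the following property. Consider an algorithm that, on every model of $\mathcal M_\infty$, has mean square error at most $\varepsilon^2$, expected cost at most $W$, and expected number of wide inputs at most $n$. Let $t>0$ satisfy:*

- (i) $m_\nu\le B_\nu$ *for all* $\nu\in I$;
- (ii) $t^2W\le c$;
- (iii) *either* $n=0$ *or* $t^2\max\{n,1\}\le c_I$.

*Then $\varepsilon\ge c\,tK_I$.*

*Proof.* There is a Borel isomorphism carrying $(\mathsf U,Q)$ to $[0,1]$ with Lebesgue measure [15, Theorem 17.41], so we work on that space.

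*Step 1: the models.* Divide $[0,1]$ into $2M$ equal intervals. Give each an independent copy of $\xi$, and let $\xi(u)$ be the copy belonging to the interval that contains $u$. With $\kappa=(4\sum_{\mu\in\mathbb N_0^d}\sigma_\mu)^{-1}\le1/4$, put
$$\varphi_\alpha=\varphi=\mathbf 1_{[0,1/2)},\qquad g_\alpha(u)=1+\kappa\,\varphi(u)\,Y^s_\alpha(\xi(u)).$$
By (i) and $B_\alpha\le\sigma_\alpha$, we have $|\Delta Y^s_\alpha|\le2\sigma_\alpha$. Hence $|\kappa Y^s_\alpha|\le1/2$. This gives (A1), and also (A2) and (A3) at $\alpha=0$.

For $\alpha\ne0$,
$$\Delta f_\alpha=\Delta g_\alpha=\kappa\varphi\,\Delta Y^s_\alpha,$$
so (A2) holds with $p=\infty$. These differences vanish outside the finite set $\Lambda$. For $\alpha\in\Lambda\setminus\{0\}$, the law of large numbers shows that their $Q$-integrals converge in probability, as $M\to\infty$, to $\frac\kappa2\mathbb E\Delta Y^s_\alpha\in[0,B_\alpha/8]$. The model thus belongs to $\mathcal M_\infty$ with probability tending to one.

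In the same way, $\pi(\varphi)$ converges in probability to
$$\phi_s=\frac{1+s\kappa\theta}{2+s\kappa\theta},\qquad \theta=\sum_{\nu\in I}m_\nu\mathbb E\chi_\nu\ge2^{-2^d}tK_I.$$
Since $\kappa\theta\le1/2$,
$$\phi_1-\phi_0\ge\kappa\theta/5.\tag{7}$$

*Step 2: independent inputs.* Halt the algorithm, with output zero, just before any query that would raise its cost above $16W$ or its number of wide inputs above $16n$. Call the resulting output $\widehat\phi$. By Markov's inequality, on every model of $\mathcal M_\infty$,
$$\mathbb P\big(|\widehat\phi-\pi(\varphi)|>4\varepsilon\big)\le3/16.$$
The halted algorithm makes at most $16W$ queries, since $C_\alpha\ge1$.

Let $\xi^{(1)},\xi^{(2)},\dots$ be independent copies of $\xi$. Let $\mathbb P_s$ describe the run in which the $j$th distinct *input* uses $\xi^{(j)}$. The run on the random model of Step 1 can be generated by letting the $j$th distinct *interval* visited use $\xi^{(j)}$.

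The two runs coincide unless the first places two distinct inputs in one interval. The first run is finite and does not depend on $M$, so this event has probability tending to zero. Letting $M\to\infty$ gives
$$\mathbb P_s\big(|\widehat\phi-\phi_s|>5\varepsilon\big)\le3/16,\qquad s=0,1.\tag{8}$$

*Step 3: relative entropy.* Regard $\mathbb P_s$ as the joint law of the seed and the successive values $Y^s_\alpha(\xi^{(j)})$. These determine the run. The pair $(j,\alpha)$ for the next query is a function of the past and takes countably many values.

Let $S$ be the set of indices queried at input $j$, including the new index $\alpha$. The copies of $\xi$ are independent. Given the past, the new value therefore has the conditional law of $Y^s_\alpha$ given $(Y^s_\mu)_{\mu\in S\setminus\{\alpha\}}$, evaluated at the earlier values for that input.

Apply Lemma 4.2 to $S$ and to $S\setminus\{\alpha\}$. The conditional laws for $s=1$ and $s=0$ then have a log density ratio bounded in absolute value by $4\delta$, where $\delta$ is the value for $S$. If a log density ratio $X$ satisfies $|X|\le x$, Hoeffding's lemma gives
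$$1=\mathbb E_1e^{-X}\le e^{-\mathbb E_1X+x^2/2}.$$
So the conditional relative entropy of this query is at most $8\delta^2$.

For queries with $|S|\le k$, use case (a). It applies when $c$ is small, because $C(S)\le16W$. Each input has at most $k$ such queries, so their total contribution is at most $128kD^2t^2W$.

Other queries occur only if $n>0$, and only at the at most $16n$ wide inputs. For these use case (b), which applies when $c_I$ is small. The value $Y^s_\alpha$ depends on $\alpha$ only through the componentwise minimum $\alpha\wedge\bar\nu$. Hence at most $|\Lambda|$ queries at each input do more than repeat an earlier value. Their total contribution is at most $128|\Lambda|D_I^2t^2n$.

By the chain rule, for sufficiently small $c$ and $c_I$,
$$\mathrm{KL}(\mathbb P_1\,\|\,\mathbb P_0)\le128kD^2t^2W+128|\Lambda|D_I^2t^2n\le1/2.$$
Pinsker's inequality bounds the total variation distance by $1/2$. If $\phi_1-\phi_0>10\varepsilon$, then (8) would make that distance at least $5/8$. Thus $\phi_1-\phi_0\le10\varepsilon$. By (7), the claim follows after decreasing $c$ if necessary. ∎

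*Proof of Proposition 3.1.* Proposition 3.2 gives the upper bound. For the lower bound, take an algorithm with coupling number at most $k$, accuracy $\varepsilon$ and expected cost at most $W$ on $\mathcal M_\infty$, with $W$ large. Apply Proposition 4.1 with $I=\mathcal I$, $n=0$ and $t=\sqrt{c/W}$. Condition (i) follows from Lemma 3.1(c). We obtain
$$\varepsilon\ge c^{3/2}K/\sqrt W\gtrsim\mathcal E(W).$$
Since $\mathcal M_\infty\subseteq\mathcal M_p\subseteq\mathcal M_2$, the two bounds hold for every $p$. ∎

One might hope to avoid the threshold $k^\star$ by using large couplings only occasionally. The next result rules this out.

**Proposition 4.2 (No cap on the coupling number).** *Suppose $\beta_i>\gamma_i$ for all $i$, and let $C_0>0$. There is $c'>0$ such that the following holds for all small $\varepsilon$. Let an algorithm have accuracy $\varepsilon$ and expected cost at most $C_0\varepsilon^{-2}$ on $\mathcal M_\infty$. Then, on some model of $\mathcal M_\infty$, the expected number of inputs that it queries at $k^\star$ or more indices is at least $c'\varepsilon^{-2}$.*

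*Proof.* Take $k=k^\star-1$. Then $(\eta,q)\ne(0,0)$, so Lemma 3.1(a) shows that $K_I$ is unbounded over finite sets $I$. Fix $I$ with $K_I^2\ge4C_0/c^3$, and put $t=2\varepsilon/(cK_I)$ and $W=C_0\varepsilon^{-2}$.

Condition (ii) of Proposition 4.1 holds. For small $\varepsilon$, condition (i) holds and $t^2\le c_I$. The conclusion would read $\varepsilon\ge2\varepsilon$, so (iii) must fail. The supremum over $\mathcal M_\infty$ of the expected number of wide inputs therefore exceeds $c_I/t^2=c_Ic^2K_I^2/(4\varepsilon^2)$. ∎

**Remark 4.1 (Exact sampling does not help).** Step 1 also works with $g_\alpha\equiv1$ and $\varphi_\alpha(u)=Y^s_\alpha(\xi(u))$, for which $\phi_s=s\theta$. Every posterior is then equal to $Q$. The lower bounds therefore hold for forward MIMC, and they remain true if exact posterior draws of the input are supplied free of charge.

**Remark 4.2 (Scope).** The lower bounds are worst-case statements, and the hard model may depend on $\varepsilon$ and on the algorithm. The class imposes no continuity in $u$. With such regularity, nearby inputs could imitate a larger coupling, and quasi-Monte Carlo can improve on $\varepsilon^{-2}$ [7].

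## 5 Rates for an SPDE

For their stochastic heat equation, the authors of [11] work with the following rates in space and time:
$$w=(\tfrac12,1),\qquad\beta=(1,2),\qquad\gamma=(1,1).$$
Their analysis gives cost $\varepsilon^{-5}$ for a single discretization, and $\varepsilon^{-3}$ for couplings of four on a tensor product index set. For the class with these rates, Proposition 3.1 gives:

| Coupling number | $\eta_{\{1\}}$ | $\eta_{\{2\}}$ | $\eta_{\{1,2\}}$ | Optimal order of cost |
|---|---|---|---|---|
| $k=1$ | $2$ | $1$ | $3/2$ | $\varepsilon^{-4}$ |
| $k=2,3$ | $0$ | $-1$ | $1/2$ | $\varepsilon^{-5/2}$ |
| $k\ge4$ | $0$ | $-1$ | $-1/2$ | $\varepsilon^{-2}(\log\varepsilon)^2$ |

Pairs already improve on $\varepsilon^{-3}$. A third coupled discretization does not change the order, but a fourth does. In every row $q=1$, so the method of Section 3.2 attains these orders on $\mathcal M_\infty$.

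The table concerns the class of models with these rates. We make no claim about the particular equation in [11], whose mixed rates are postulated there and whose likelihood is not bounded away from zero.

## Appendix A Technical Results

### A.1 Proof of Lemma 3.1

Divide $[0,\infty)^d$ into the $d!$ cones on which the ordering of the numbers $\beta_ix_i$ is fixed. Each cone corresponds to a maximal chain $T_1\subsetneq\dots\subsetneq T_d$ of non-empty sets. It is generated by the vectors $x^{T_j}$, where $x^T=\sum_{i\in T}e_i/\beta_i$.

On such a cone, $b$, $\rho$ and $\ell$ are linear. Moreover,
$$b(x^T)=\min\{r,|T|\},\qquad\rho(x^T)=(\eta-\eta_T)\,w\cdot x^T\ge0.$$
Thus $\rho\ge0$. Since $b(x)\le2w\cdot x$,
$$\ell(x)=\gamma\cdot x+\tfrac12\rho(x)+\big(2w\cdot x-b(x)\big)\ge\gamma\cdot x+\tfrac12\rho(x).\tag{9}$$
In particular, $\mathcal I$ is finite.

On each cone, write $x=\sum_jz_jx^{T_j}/\ell(x^{T_j})$. Then $\ell=\sum_jz_j$ and $\rho=\sum_j\rho_jz_j$ with $\rho_j\ge0$. At most $q$ of the $\rho_j$ vanish, and exactly $q$ vanish on at least one cone.

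Fix $a'>0$. On each cone, the image under $\ell$ of the measure $2^{-a'\rho(x)}\mathrm dx$ has density proportional to the convolution of the $d$ functions $2^{-a'\rho_jz}\mathbf 1_{z>0}$. Sum these densities over the cones. If $q\ge1$, the total at $y$ is bounded for $y\le1$ and is $\asymp y^{q-1}$ for $y\ge1$. If $q=0$, it is bounded and integrable.

The functions $\ell$ and $\rho$ are Lipschitz. Comparing each lattice point with its unit cube changes the summands below by bounded factors and changes $L$ by a bounded amount. For fixed $a>0$ and large $L$, we obtain
$$\sum_{\ell(\nu)\le L}2^{-a'\rho(\nu)}\asymp L^q,\tag{10}$$
$$\sum_{\ell(\nu)\le L}2^{a\ell(\nu)-a'\rho(\nu)}\lesssim2^{aL}L^{(q-1)^+},\quad\text{with $\asymp$ if }q\ge1,\tag{11}$$
$$\sum_{\ell(\nu)>L}2^{-a\ell(\nu)-a'\rho(\nu)}\lesssim2^{-aL}L^{(q-1)^+}.\tag{12}$$

The definitions give, with $\ell$ and $\rho$ evaluated at $\nu$,
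$$\log_2B_\nu=-\frac{\ell+\rho/2}{2+\eta},\qquad\log_2(V_\nu C_\nu)=\frac{\eta\,\ell}{2+\eta}-\Big(1-\frac\eta{2(2+\eta)}\Big)\rho.$$
Part (a) follows from (10) if $\eta=0$. It follows from (11) if $\eta>0$, since then $q\ge1$. Part (b) follows from (12). Part (c) holds because $\log_2(V_\nu C_\nu/B_\nu^2)=\ell-\rho/2\le L$ on $\mathcal I$.

By (9), $\sqrt{C_\nu}\le2^{\ell/2-\rho/4}$, so (11) gives the first claim in (d). For the second, part (c) and $V_\nu\ge\sigma_\nu^2$ give $\sqrt{C_\nu/W}\le B_\nu/\sigma_\nu$ on $\mathcal I$. This is summable when $\beta_i<2w_i$ for all $i$. ∎

### A.2 Ratios on a face

We use a standard discrete Leibniz rule, in the form of a norm inequality. Fix $T\subseteq\{1,\dots,d\}$ and $\tau\in(0,1]^T$. Every function $y:\{0,1\}^T\to\mathbb R$ has a unique expansion
$$y(x)=\sum_{T'\subseteq T}y_{T'}\prod_{i\in T'}\tau_ix_i.$$
Put $\|y\|_\tau=\sum_{T'}|y_{T'}|$. If $y(x)=h_{\alpha-x}$ with $T\subseteq\operatorname{supp}\alpha$, then
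$$|\Delta_{T'}h_\alpha|=|y_{T'}|\prod_{i\in T'}\tau_i.\tag{13}$$

**Lemma A.1.** *We have $\|yz\|_\tau\le\|y\|_\tau\|z\|_\tau$. If $z\ge c_1>0$ and $\|z\|_\tau\le c_2$, then $\|1/z\|_\tau$ is bounded in terms of $c_1,c_2$ and $d$ only.*

*Proof.* The first claim follows from $(\tau_ix_i)^2=\tau_i(\tau_ix_i)$. For the second, use induction on $|T|$, the case $T=\emptyset$ being clear. Write $z=z_0+\tau_ix_iz'$, where $z_0$ and $z'$ do not depend on $x_i$, and put $z_1=z_0+\tau_iz'$. These three functions have norm at most $c_2$, and $z_0,z_1\ge c_1$. The claim follows from
$$\frac1z=\frac1{z_0}-\frac{\tau_ix_iz'}{z_0z_1}.\qquad∎$$

**Lemma A.2.** *On $\mathcal M_\infty$ we have $|\Delta\pi_\nu(\varphi_\nu)|\lesssim B_\nu$. For $F=F(\nu,R)$, $\alpha=\nu-e_R$ and a chain of length $N$ as in Section 3.2, the error*
$$X=\Delta_{T_\nu}\widehat\pi^F_\alpha-\Delta_{T_\nu}\pi_\alpha(\varphi_\alpha)$$
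*satisfies $\mathbb EX^2\lesssim V_\nu/N$ and $|\mathbb EX|\lesssim V_\nu^{1/2}/N$.*

*Proof.* Take $T=\operatorname{supp}\nu$ and $\tau_i=2^{-w_i\nu_i}$. By (1) and (13), the functions $x\mapsto Q(f_{\nu-x})$ and $x\mapsto Q(g_{\nu-x})$ have norm $\lesssim1$. By Lemma A.1 so does their ratio, and (13) gives the first claim.

Next, the Dirichlet form of the Metropolis–Hastings kernel $\mathbb K$ is
$$\frac1{2Q(G_F)}\iint\min\{G_F(u),G_F(u')\}\,(\psi(u)-\psi(u'))^2\,Q(\mathrm du)P(u,\mathrm du').$$
By (A1), it is at least
$$\frac{\lambda\operatorname{Var}_Q\psi}{A\,Q(G_F)}\ge\lambda A^{-2}\operatorname{Var}_{\Pi_F}\psi.$$
The spectral theorem then gives $\|\sum_{j<m}\mathbb K^j\|\le2A^2/\lambda$ on centred functions in $L^2(\Pi_F)$, for every $m$. The initial density satisfies $\mathrm dQ/\mathrm d\Pi_F\le A^2$. Consequently, the chain average of a function bounded by one has mean square error $\lesssim1/N$ and bias $\lesssim1/N$.

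Now take $T=T_\nu$ and $\tau_i=2^{-\beta_i\nu_i/2}$, so that $\prod_{i\in T}\tau_i=V_\nu^{1/2}$. Let
$$y^u(x)=f_{\alpha-x}(u)/G_F(u),\qquad z^u(x)=g_{\alpha-x}(u)/G_F(u).$$
By (1) with $p=\infty$, these have norm $\lesssim1$ for almost every $u$. Also $z^u\ge A^{-2}$. Write $\widehat y,\widehat z$ for their chain averages and $\bar y,\bar z$ for their means under $\Pi_F$. Applying the preceding estimates to each coefficient gives
$$\mathbb E\|\widehat y-\bar y\|_\tau^2+\|\mathbb E\widehat y-\bar y\|_\tau\lesssim1/N,$$
and likewise for $z$.

Put $\Xi=\big((\widehat y-\bar y)\bar z-\bar y(\widehat z-\bar z)\big)/\bar z^2$. By Lemma A.1, both $\mathbb E\|\Xi\|_\tau^2$ and $\|\mathbb E\Xi\|_\tau$ are $\lesssim1/N$. Furthermore,
$$\frac{\widehat y}{\widehat z}-\frac{\bar y}{\bar z}=\Xi\,\frac{\bar z}{\widehat z}=\Xi-\Xi\,\frac{\widehat z-\bar z}{\widehat z}.$$
The first form shows that the left side has expected squared norm $\lesssim1/N$. The second, with the Cauchy–Schwarz inequality, shows that its mean has norm $\lesssim1/N$. Its value at $x$ is $\widehat\pi^F_{\alpha-x}-\pi_{\alpha-x}(\varphi_{\alpha-x})$, so (13) with $T'=T_\nu$ completes the proof. ∎

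## References

[1] N. S. Bakhvalov. On the approximate calculation of multiple integrals. *Vestnik Moskov. Univ.*, 4, 1959.

[2] S. L. Cotter, G. O. Roberts, A. M. Stuart and D. White. MCMC methods for functions: modifying old algorithms to make them faster. *Statist. Sci.*, 28, 2013.

[3] J. Creutzig, S. Dereich, T. Müller-Gronbach and K. Ritter. Infinite-dimensional quadrature and approximation of distributions. *Found. Comput. Math.*, 9, 2009.

[4] T. J. Dodwell, C. Ketelsen, R. Scheichl and A. L. Teckentrup. A hierarchical multilevel Markov chain Monte Carlo algorithm with applications to uncertainty quantification in subsurface flow. *SIAM/ASA J. Uncertain. Quantif.*, 3, 2015.

[5] P. Frankl and J. Pach. On the number of sets in a null $t$-design. *European J. Combin.*, 4, 1983.

[6] M. B. Giles. Multilevel Monte Carlo path simulation. *Oper. Res.*, 56, 2008.

[7] M. B. Giles, F. Y. Kuo and I. H. Sloan. Combining sparse grids, multilevel MC and QMC for elliptic PDEs with random coefficients. arXiv:1711.02437.

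[8] M. Griebel, M. Schneider and C. Zenger. A combination technique for the solution of sparse grid problems. In *Iterative Methods in Linear Algebra*, 1992.

[9] A.-L. Haji-Ali, F. Nobile and R. Tempone. Multi-index Monte Carlo: when sparsity meets sampling. *Numer. Math.*, 132, 2016.

[10] S. Heinrich. Multilevel Monte Carlo methods. In *Large-Scale Scientific Computing*, Springer, 2001.

[11] A. Jasra, K. Kamatani, K. Law and Y. Zhou. A multi-index Markov chain Monte Carlo method. arXiv:1704.00117.

[12] A. Jasra, K. Kamatani, K. Law and Y. Zhou. Bayesian static parameter estimation for partially observed diffusions via multilevel Monte Carlo. *SIAM J. Sci. Comput.*, 40, 2018.

[13] A. Jasra, K. Law, N. Walton and S. Yang. Multi-index sequential Monte Carlo ratio estimators for Bayesian inverse problems. arXiv:2203.05351.

[14] A. Jasra, K. Law and Y. Xu. Multi-index sequential Monte Carlo methods for partially observed stochastic partial differential equations. arXiv:1805.00415.

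[15] A. S. Kechris. *Classical Descriptive Set Theory*. Springer, 1995.

[16] X. Liang, S. Yang, S. L. Cotter and K. Law. A randomized multi-index sequential Monte Carlo method. arXiv:2210.15390.

[17] C.-H. Rhee and P. W. Glynn. Unbiased estimation with square root convergence for SDE models. *Oper. Res.*, 63, 2015.

[18] D. Schaden and E. Ullmann. Asymptotic analysis of multilevel best linear unbiased estimators. arXiv:2012.03658.

[19] R. Scheichl, A. M. Stuart and A. L. Teckentrup. Quasi-Monte Carlo and multilevel Monte Carlo methods for computing posterior expectations in elliptic inverse problems. *SIAM/ASA J. Uncertain. Quantif.*, 5, 2017.
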